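# Pure Nash equilibria and a probabilistic verification theorem for the finite horizon $N$-player optimal switching game in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player nonzero-sum optimal switching games on a finite horizon in a Brownian filtration. Switching costs are continuous and may be transferred, in part or in full, to the other players. No loop is free, and players may react instantaneously. Suppose that the players' security values are square-integrable semimartingales, which is automatic when the transfers are. Using doubly reflected BSDEs with interconnected barriers, we show that the game then has an exact Nash equilibrium in pure strategies, and we characterise the plays that are $\varepsilon$-equilibrium outcomes for every $\varepsilon>0$. We also prove that the two-player zero-sum game, played in controls against controls, has a value for all switching costs if and only if its rewards are separated. This corrects a statement of Hamadène, Martyr and Moriarty.

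**MSC2010 Classification:** 91A15, 91A06, 91A55, 93E20, 60G40.

**JEL Classification:** C61, C72, C73.

**Key words:** optimal switching games, nonzero-sum games, Nash equilibrium, Dynkin games, backward stochastic differential equations.

## 1 $N$-player optimal switching game

In an optimal switching problem an agent moves a system between finitely many modes, earns a reward that depends on the mode, and pays for each move. The single-agent problem has been solved with variational inequalities [1], and with Snell envelopes and backward stochastic differential equations (BSDEs) [2, 3].

Two-player zero-sum switching games are treated in [4, 5, 6]. Their probabilistic analysis rests on the following system of doubly reflected BSDEs (DRBSDEs), indexed by the players' modes $(i,j)$:

$$
\begin{aligned}
&Y^{i,j}_t=h^{i,j}+\int_t^Tf^{i,j}_r\,dr+K^{i,j}_T-K^{i,j}_t-\int_t^TZ^{i,j}_r\,dB_r,\\
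&L^{i,j}:=\max_{i'\ne i}\{Y^{i',j}-\hat g^{i,i'}\}\le Y^{i,j}\le\min_{j'\ne j}\{Y^{i,j'}+\check g^{j,j'}\}=:U^{i,j},\\
&\int_0^T(Y^{i,j}_r-L^{i,j}_r)\,dK^{i,j,+}_r=\int_0^T(U^{i,j}_r-Y^{i,j}_r)\,dK^{i,j,-}_r=0 .
\end{aligned}\tag{1.1}
$$

Here $f$ and $h$ are the maximiser's running and terminal rewards, $\hat g$ and $\check g$ are the two players' switching costs, and $K=K^+-K^-$. The system is solved in [5] for constant costs and in [6] for diffusion data; see [7, 8] for later results. In [6] the solution is identified with the value of the game when the rewards are *separated*, meaning that $f^{i,j}=f_1^i+f_2^j$ and $h^{i,j}=h^i_1+h^j_2$. Our starting point is Theorem 3.1 of Hamadène, Martyr and Moriarty [9]. It states, without separation, that a square-integrable solution of (1.1) is the value of the game and yields optimal controls and strategies.

Less is known outside the zero-sum case. Li and Ludkovski [10] give a verification theorem for threshold equilibria of a two-player switching game driven by a scalar diffusion, and [11, 12] give verification theorems for impulse games. These theorems presuppose a solution of a coupled system for the equilibrium payoffs. For stopping games there are exact equilibria under ordering conditions on the payoffs [13, 14], and $\varepsilon$-equilibria under continuity conditions [15]. For stochastic differential games, Buckdahn, Cardaliaguet and Rainer [16] characterise the limits of $\varepsilon$-equilibrium payoffs.

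The main objective of this work is to remove the restrictions to two players and to zero-sum payoffs from [9]. We assume that transfers are non-negative and funded by the player who switches, and that no loop is free. We attach to each player a system like (1.1) and construct its largest solution. If these solutions are square-integrable semimartingales, then the game has an *exact* Nash equilibrium in *pure* strategies (Theorem 3.1). In the zero-sum setting of [9] this hypothesis is equivalent to the one made there. It holds automatically when the transfers are square-integrable semimartingales, and in particular when there are none.

A second result concerns the notion of value. The value in [9] is defined with controls against controls. We show that it exists for all switching costs only when the rewards are separated (Theorem 3.11). Thus part (i) of [9, Theorem 3.1] is false as stated, and the separation condition of [6] cannot be weakened if all costs are to be covered.

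Two ideas are borrowed. Switching at the contact times of a DRBSDE is the method of [9]. Letting each player defend his security value, while threatening to hold a deviator to his own, is an argument of Mertens and Neyman [17] that also underlies [16]. The obstacle to an exact equilibrium is that an optimal punishment may need infinitely many switches. The new step is to ration the punishers' switches by a random schedule. The schedule is tight enough for optimal punishments to exist, and loose enough never to constrain the equilibrium play.

Section 2 describes the game. Section 3 states and proves the main theorem and then turns to the zero-sum framework.

## 2 Probabilistic setup and notation

We work on $[0,T]$ and on $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, where $\mathbb F$ is the completed filtration of a Brownian motion $B$.

- Stopping times take values in $[0,T]\cup\{\infty\}$, with $\mathcal F_\infty=\mathcal F_T$ and $\inf\emptyset=\infty$. Time intervals and time integrals are always restricted to $[0,T]$.
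- $\mathcal H^2$ is the set of progressive processes $w$ with $\mathbb E\int_0^T|w_t|^2dt<\infty$.
- $\mathcal S^2_c$ is the set of continuous adapted processes with norm $\|\sup_t|w_t|\|_{L^2}<\infty$.
- $\mathcal W^2_c\subset\mathcal S_c^2$ is the set of semimartingales whose martingale part is square-integrable and whose finite variation part has square-integrable total variation. By Tanaka's formula it is stable under finite maxima and minima.

A family of processes belongs to one of these spaces if each of its components does.

### 2.1 Costs, rewards and switching strategies

There are $N\ge2$ players. Player $k$ has a finite set $\Gamma^k$ of at least two modes. Put $\Gamma=\prod_k\Gamma^k$ and $m=|\Gamma|$. We write $\gamma\to_k\gamma'$, and speak of a *switch* of player $k$, when $\gamma$ and $\gamma'$ differ exactly in coordinate $k$.

- In mode $\gamma$, player $k$ has running reward $f^{k,\gamma}\in\mathcal H^2$ and terminal reward $h^{k,\gamma}\in L^2(\mathcal F_T)$.
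- When player $k'$ switches from $i$ to $i'$, player $k$ is credited with $g^{k,k',i,i'}\in\mathcal S^2_c$. This is minus the switching *cost* if $k=k'$, and it is a *transfer* to $k$ otherwise. For the corresponding switch $\gamma\to_{k'}\gamma'$ we write it as $g^{k,\gamma,\gamma'}$.

Let $\bar f=\max_{k,\gamma}|f^{k,\gamma}|$ and $\bar h=\max_{k,\gamma}|h^{k,\gamma}|$, and set
$$\Lambda_t=\mathbb E\Big[\int_t^T\bar f_r\,dr+\bar h\,\Big|\,\mathcal F_t\Big],\qquad\Lambda_\infty=\bar h.$$

#### 2.1.1 Plays

**Definition 1.** A *play* from $(s,\gamma_0)\in[0,T]\times\Gamma$ is a sequence $\pi=(\rho_n,\gamma_n)_{n\ge0}$ of stopping times $s=\rho_0\le\rho_1\le\cdots$ and $\mathcal F_{\rho_n}$-measurable modes. The step from $\gamma_{n-1}$ to $\gamma_n$ is a switch on $\{\rho_n\le T\}$, and $\gamma_n=\gamma_{n-1}$ otherwise. The play is *finite* if a.s. $\rho_n=\infty$ for large $n$. A *time of stage $n$* is a stopping time $\nu$ with $\rho_n\le\nu\le\rho_{n+1}$.

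Let $u_t=\gamma_n$ on $(\rho_n,\rho_{n+1}]$, and put
$$C^k_n=\sum_{\ell=1}^ng^{k,\gamma_{\ell-1},\gamma_\ell}_{\rho_\ell}\mathbf 1_{\{\rho_\ell\le T\}},\qquad G^k_{n,t}=\int_s^tf_r^{k,u_r}dr+C^k_n .$$
The total reward from a finite play is $\Pi^k=\lim_n(G^k_{n,T}+h^{k,\gamma_n})$. A finite play is *$k$-admissible* if $\sup_n(C^k_n)^-\in L^1$. It is *admissible* if, as in [9], $\sup_n|C^k_n|\in L^2$ for every $k$.

#### 2.1.2 Strategies and their coupling

Several switches may occur at one date, as in [18], and each switch is made in one of two *rounds*.

**Definition 2.** A *history* is a finite list $(\rho_\ell,e_\ell,\gamma_\ell)_{1\le\ell\le n}$ of the times, rounds and results of past switches. A *strategy* $S^k$ assigns to each $\omega$ and each history a *proposal*. This consists of a time $\sigma\in[\rho_n,T]\cup\{\infty\}$, a round $e\in\{1,2\}$ and a new mode for player $k$. We require non-anticipativity: if the $\rho_\ell$ are stopping times and $(e_\ell,\gamma_\ell)$ is $\mathcal F_{\rho_\ell}$-measurable, then $\sigma$ is a stopping time and the rest of the proposal is $\mathcal F_\sigma$-measurable.

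Given a profile $S=(S^1,\dots,S^N)$, the proposal with the lexicographically smallest *key* $(\sigma,e,k)$ is executed, and all players then propose anew. The play ends when all proposed times are $\infty$. Every profile therefore has a unique outcome.

The second round lets a player respond at date $t$ to an opponent's failure to switch at date $t$. The non-anticipative strategies of [9] can do this too. There is no randomisation device.

### 2.2 The switching game

Set $J^k(S)=\mathbb E[\Pi^k\mid\mathcal F_s]$ if the outcome of $S$ is $k$-admissible, and $J^k(S)=-\infty$ otherwise. A profile $S^{-k}$ of player $k$'s opponents is *finite* if they a.s. make finitely many switches, whatever strategy $k$ uses.

**Definition 3.** Let $\varepsilon\ge0$. A profile $S$ is an *$\varepsilon$-equilibrium* if its outcome is admissible, each $S^{-k}$ is finite, and
$$\mathbb E\big[(J^k(\tilde S^k,S^{-k})-J^k(S))^+\big]\le\varepsilon\qquad\text{for all $k$ and all strategies }\tilde S^k .$$
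A $0$-equilibrium is a *Nash equilibrium*.

Under Assumption 1 below, every deviation with integrable total cost is $k$-admissible against finite opponents. The opponents therefore cannot defeat such a deviation by making the play inadmissible.

### 2.3 Assumptions

A *loop* is a sequence of switches $\gamma_0,\gamma_1,\dots,\gamma_n=\gamma_0$ with $\gamma_1,\dots,\gamma_n$ distinct. Its *balance* for player $k$ at time $t$ is $\sum_{\ell=1}^n g_t^{k,\gamma_{\ell-1},\gamma_\ell}$.

**Assumption 1.** Almost surely, for all $t\in[0,T]$:

1. *Transfers are non-negative and funded:* $g_t^{k,k',i,i'}\ge0$ for $k\ne k'$, and $\sum_kg_t^{k,k',i,i'}\le0$.
2. *Non-free loop property:* every loop has a non-zero balance for at least one player.

For two players with full transfers these are the non-negativity and non-free loop conditions of [9]. We impose neither the triangle inequality nor the terminal consistency condition of [9].

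The balances of a loop have a non-positive sum, so at least one of them is negative. Hence
$$\kappa_t:=\min_{\text{loops}}\ \max_k\ (-\text{balance for $k$ at time }t)$$
is continuous, adapted and strictly positive. A loop consisting only of switches of player $k$ costs him at least $\kappa_t$.

## 3 A probabilistic verification theorem for the $N$-player game

For $\boldsymbol X=(X^\gamma)_{\gamma\in\Gamma}\in\mathcal S^2_c$ define the switching operators of player $k$ by
$$L^{k,\gamma}(\boldsymbol X)=\max_{\gamma\to_k\gamma'}\{X^{\gamma'}+g^{k,\gamma,\gamma'}\},\qquad U^{k,\gamma}(\boldsymbol X)=\min_{k'\ne k,\ \gamma\to_{k'}\gamma'}\{X^{\gamma'}+g^{k,\gamma,\gamma'}\}.$$

**Definition 4.** Let $\varphi\in\mathcal H^2$ and $\xi\in L^2(\mathcal F_T)$. A *lower barrier* $L$ is an element of $\mathcal S^2_c$ or the constant $-\infty$. An *upper barrier* $U$, *active from* a stopping time $\theta$, equals $+\infty$ on $[0,\theta)$ and agrees with an element of $\mathcal S^2_c$ on $[\theta,T]$. A process $V\in\mathcal S_c^2$, extended by $V_\infty=\xi$, *solves the problem* $(\varphi,\xi,L,U)$ if $L\le V\le U$ and, for all stopping times $\sigma\le\tau$,
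$$V_\sigma\le\mathbb E\Big[\int_\sigma^\tau\varphi_r\,dr+V_\tau\,\Big|\,\mathcal F_\sigma\Big]\quad\text{whenever }V>L\text{ on }[\sigma,\tau),\tag{3.1}$$
$$V_\sigma\ge\mathbb E\Big[\int_\sigma^\tau\varphi_r\,dr+V_\tau\,\Big|\,\mathcal F_\sigma\Big]\quad\text{whenever }V<U\text{ on }[\sigma,\tau).\tag{3.2}$$
A *solution of player $k$'s system* is a family $\boldsymbol X$ such that each $X^\gamma$ solves $(f^{k,\gamma},h^{k,\gamma},L^{k,\gamma}(\boldsymbol X),U^{k,\gamma}(\boldsymbol X))$.

Applying the definition with $\sigma=T$ and $\tau\in\{T,\infty\}$ gives $V_T=(\xi\vee L_T)\wedge U_T$. If $V\in\mathcal W^2_c$, write $dV=-\varphi\,dt-dK+Z\,dB$. Applying (3.1) and (3.2) from each rational time up to the next contact shows that $K^+$ increases only on $\{V=L\}$ and $K^-$ only on $\{V=U\}$. Conversely, these conditions and the formula for $V_T$ imply (3.1) and (3.2). Definition 4 is thus a DRBSDE without the semimartingale requirement.

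**Theorem 3.1.** *Let Assumption 1 hold. For every $k$, player $k$'s system has a largest solution $\boldsymbol Y^k$, and $\boldsymbol Y^k\in\mathcal W^2_c$ if all transfers to player $k$ belong to $\mathcal W^2_c$. Suppose that*
$$\boldsymbol Y^k\in\mathcal W^2_c\quad\text{for every }k.\tag{M}$$
*Then the following hold for every initial state $(s,\gamma_0)$.*

*(i) Existence of security values: with $S^{-k}$ ranging over finite profiles,*
$$Y^{k,\gamma_0}_s=\operatorname*{ess\,sup}_{S^k}\operatorname*{ess\,inf}_{S^{-k}}J^k(S)=\operatorname*{ess\,inf}_{S^{-k}}\operatorname*{ess\,sup}_{S^k}J^k(S).$$

*(ii) Existence of an equilibrium: the game has a Nash equilibrium.*

*(iii) Verification: an admissible play is the outcome of an $\varepsilon$-equilibrium for every $\varepsilon>0$ if and only if, for all $k$, all $n$ and all times $\nu$ of stage $n$,*
$$G^k_{n,\nu}+Y^{k,\gamma_n}_\nu\le\mathbb E[\Pi^k\mid\mathcal F_\nu].\tag{3.3}$$

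**Remark 3.2.** If each player just pays his own switching costs, then (M) is automatic. An equilibrium then exists for all rewards and all costs in $\mathcal S^2_c$ that are non-negative and positive around loops.

The loop condition cannot simply be deleted. Take zero costs, and let player 1 earn $\pm t\sin(1/t)$ according to his own mode. From $s=0$ he has no best reply with finitely many switches.

The equilibria we construct rely on threats. We do not claim that they are subgame perfect.

### 3.1 Proof of Theorem 3.1

We begin with the Dynkin game that underlies Definition 4.

**Proposition 3.3.**

*(a) If $L\le U$, the problem $(\varphi,\xi,L,U)$ has a unique solution.*

*(b) Let $V$ and $V'$ solve $(\varphi,\xi,L,U)$ and $(\varphi,\xi,L',U')$. Let $c\ge0$ and let $\nu$ be a stopping time. If $L\le L'+c$ and $U\le U'+c$ on $[\nu,T]$, then $V\le V'+c$ on $[\nu,T]$.*

*(c) Let $V^n$ solve $(\varphi,\xi,L^n,U^n)$, with every $U^n$ active from the same $\theta$. If $V^n$ and the processes defining the barriers converge in $\mathcal S^2_c$, then the limit $V$ solves the limiting problem.*

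*Proof.* (b) For $\sigma\ge\nu$ let $\tau=\inf\{t\ge\sigma:V_t\le V'_t+c\}$. On $[\sigma,\tau)$ we have $V>L$ and $V'<U'$. Hence $V_\sigma-V'_\sigma\le\mathbb E[V_\tau-V'_\tau\mid\mathcal F_\sigma]\le c$.

(c) We check (3.2); the proof of (3.1) is the same. Suppose that $V<U$ on $[\sigma,\tau)$, and put
$$\tau_\delta=\tau\wedge\inf\{t\ge\sigma:U_t-V_t\le\delta\},\qquad\tau_{\delta,n}=\tau_\delta\wedge\inf\{t\ge\sigma:V^n_t=U^n_t\}.$$
Then $\mathbb P(\tau_{\delta,n}\ne\tau_\delta)\to0$, so (3.2) for $V^n$ on $[\sigma,\tau_{\delta,n}]$ yields (3.2) for $V$ on $[\sigma,\tau_\delta]$. The sets $\{t\ge\sigma:U_t-V_t\le\delta\}$ are compact and nested. Hence $\tau_\delta\uparrow\tau$ as $\delta\downarrow0$, and $\tau_\delta=\infty$ eventually on $\{\tau=\infty\}$. Dominated convergence finishes the proof.

(a) Uniqueness follows from (b). For existence we use two published results. The reflected BSDE with one barrier in $\mathcal S^2_c$, and a terminal value on the correct side of it, has a solution in $\mathcal S^2_c$ [19]. The DRBSDE with barriers $L<U$ in $\mathcal S^2_c$, and a terminal value between them, has a continuous solution, with $K^\pm$ continuous and $Z$ a.s. square-integrable in time [20].

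Apply these results with terminal value $(\xi\vee L_T)\wedge U_T$, or take a conditional expectation if there is no barrier. The solution lies in $\mathcal S^2_c$, so localisation gives (3.1) and (3.2). If $\theta=0$ and only $L\le U$, use the barriers $U+1/n$. The solutions are Cauchy by (b), and (c) applies.

For general $\theta$, let $\tilde U\in\mathcal S^2_c$ agree with $U$ on $[\theta,T]$. Let $V^1$ solve $(\varphi,\xi,L,\tilde U\vee L)$, and let $V^0$ solve $(\varphi\mathbf 1_{[0,\theta)},V^1_\theta,L_{\cdot\wedge\theta},+\infty)$. Since $V^0$ is given by a Snell envelope, $V^0_\theta=V^1_\theta$. Define $V=V^0$ before $\theta$ and $V=V^1$ from $\theta$ on. Splitting $[\sigma,\tau]$ at $(\sigma\vee\theta)\wedge\tau$ gives (3.1) and (3.2). ∎

A *schedule* is a non-decreasing sequence $\vartheta=(\vartheta_q)_{q\ge1}$ of stopping times. It represents the rule that the opponents' $q$-th switch may not occur before $\vartheta_q$. A schedule is *locally finite* if a.s. $\vartheta_q=\infty$ for large $q$.

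We write $\vartheta^{+q}=(\vartheta_{q+1},\vartheta_{q+2},\dots)$ for the shifted schedule and $\boldsymbol 0$ for the zero schedule. The integer $a\ge0$ stands for the schedule with $a$ zeros followed by $\infty,\infty,\dots$. Until the end of Lemma 3.6, the player $k$ is fixed and omitted from the notation.

**Proposition 3.4.** *To each schedule $\vartheta$ there corresponds a family $\boldsymbol Y[\vartheta]\in\mathcal S^2_c$, with $|Y^\gamma[\vartheta]|\le\Lambda$, such that:*

*(a) $Y^\gamma[\vartheta]$ solves the problem with rewards $(f^\gamma,h^\gamma)$, lower barrier $L^\gamma(\boldsymbol Y[\vartheta])$, and upper barrier $U^\gamma(\boldsymbol Y[\vartheta^{+1}])$ active from $\vartheta_1$;*

*(b) if $\nu$ is a stopping time and $\vartheta_q\vee\nu\le\tilde\vartheta_q\vee\nu$ for all $q$, then $\boldsymbol Y[\vartheta]\le\boldsymbol Y[\tilde\vartheta]$ on $[\nu,T]$;*

*(c) $\boldsymbol Y[a]$ decreases to $\boldsymbol Y:=\boldsymbol Y[\boldsymbol 0]$ in $\mathcal S^2_c$, and $\boldsymbol Y$ solves player $k$'s system.*

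*Proof.* As in [2], we first limit the number of switches.

*Step 1: finite budgets.* Suppose that $\vartheta_{a+1}=\infty$, and let $p\ge0$. By induction on $a+p$, define $Y^\gamma[\vartheta,p]$ as the solution with

- lower barrier $L^\gamma(\boldsymbol Y[\vartheta,p-1])$, absent if $p=0$;
- upper barrier $U^\gamma(\boldsymbol Y[\vartheta^{+1},p])$ active from $\vartheta_1$, absent if $a=0$.

We must check that the barriers are ordered. Let $\gamma\to_k\gamma'$, let $\gamma\to_{k'}\gamma''$ with $k'\neq k$, and let $\gamma'''$ be the result of both switches. A credit depends only on the modes of the player who switches. So on $[\vartheta_1,T]$,
$$Y^{\gamma'}[\vartheta,p-1]+g^{\gamma,\gamma'}\le Y^{\gamma'''}[\vartheta^{+1},p-1]+g^{\gamma,\gamma''}+g^{\gamma,\gamma'}\le Y^{\gamma''}[\vartheta^{+1},p]+g^{\gamma,\gamma''},$$
as required.

By induction, the lower barrier is at most $\Lambda$ and the upper barrier is at least $-\Lambda$. Apply (3.1) until the solution first is at most $\Lambda$, and (3.2) until it first is at least $-\Lambda$. This gives $|Y^\gamma[\vartheta,p]|\le\Lambda$.

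Induction and Proposition 3.3(b) also show that $\boldsymbol Y[\vartheta,p]$ increases with $p$ and satisfies (b) for each fixed $p$. In particular, $\boldsymbol Y[\vartheta^{+q},p]$ increases with $q$.

*Step 2: an estimate independent of the budgets.* Let
$$w_\delta=\sup_{0\le t'-t\le\delta}\int_t^{t'}\bar f_r\,dr+m\max_{\gamma,\gamma'}\sup_{|t'-t|\le\delta}|g^{\gamma,\gamma'}_{t'}-g^{\gamma,\gamma'}_t|,$$
where the maximum is over all switches. Then $w_\delta\to0$ in $L^2$ as $\delta\downarrow0$. We claim that, for $0\le t'-t\le\delta$,
$$\big|Y^\gamma_t[\vartheta,p]-\mathbb E\big[Y^\gamma_{t'}[\vartheta,p]\mid\mathcal F_t\big]\big|\le\mathbb E[w_\delta\mid\mathcal F_t].\tag{3.4}$$

Start from $(t,\gamma)$ and let player $k$ remain idle on $[t,t']$. Let the opponents switch to a minimiser at each contact with the upper barrier, shifting the schedule after each switch. They make $\ell\le a$ switches and reach a mode $\gamma'$, and $\vartheta_\ell\le t'$ if $\ell\geq1$. Applying (3.2) between consecutive switches gives
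$$Y^\gamma_t[\vartheta,p]\ge\mathbb E\Big[\int_t^{t'}f^{u_r}_rdr+\sum_{n=1}^\ell g^{\gamma_{n-1},\gamma_n}_{\rho_n}+Y^{\gamma'}_{t'}[\vartheta^{+\ell},p]\,\Big|\,\mathcal F_t\Big].\tag{3.5}$$

Erase the loops from the path of modes. This leaves a path from $\gamma$ to $\gamma'$ with $\ell'\le\ell\wedge m$ switches. Let $\Sigma$ be the sum of their credits evaluated at time $t'$. The erased credits are non-negative, so the first two terms inside the expectation in (3.5) add up to at least $\Sigma-w_\delta$. Using the upper barrier $\ell'$ times at $t'$, we get
$$Y^\gamma_{t'}[\vartheta,p]\le\Sigma+Y^{\gamma'}_{t'}[\vartheta^{+\ell'},p]\le\Sigma+Y^{\gamma'}_{t'}[\vartheta^{+\ell},p].$$
This proves one half of (3.4).

For the other half, keep the opponents idle and let player $k$ switch to a maximiser at each lower contact. He makes $\ell\le p$ switches. Now (3.1) applies and the erased credits are non-positive. Moreover,
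$$Y^\gamma_{t'}[\vartheta,p]\ge\Sigma+Y^{\gamma'}_{t'}[\vartheta,p-\ell']\ge\Sigma+Y^{\gamma'}_{t'}[\vartheta,p-\ell],$$
and the claim follows in the same way.

*Step 3: passage to the limit.* Let $(X^n)\subset\mathcal S^2_c$ be a monotone sequence that satisfies $|X^n|\le\Lambda$ and (3.4). For a partition $(t_i)$ of $[0,T]$ with mesh at most $\delta$,
$$|X^n_t-X^{n'}_t|\le\mathbb E\Big[\sum_i|X^n_{t_i}-X^{n'}_{t_i}|+2w_\delta\,\Big|\,\mathcal F_t\Big]\quad\text{for all }t.$$
Use Doob's inequality, let $n,n'\to\infty$, and then let $\delta\downarrow0$. It follows that $(X^n)$ converges in $\mathcal S^2_c$. The limit again satisfies (3.4).

Apply this first as $p\uparrow\infty$, which defines $\boldsymbol Y[\vartheta]$ when $\vartheta_{a+1}=\infty$. For a general schedule, replace all terms after the $a$-th by $\infty$ and apply it again to the decreasing sequence obtained as $a\uparrow\infty$. Proposition 3.3(c) gives (a), and (b) passes to both limits. The choice $\vartheta=\boldsymbol 0$ gives (c). ∎

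We now follow these processes along a play. Fix a schedule $\vartheta$, a time $\nu$ of stage $n$, and an $\mathcal F_\nu$-measurable *counter* $q_n\ge0$. For $\ell>n$, let $q_\ell$ be $q_n$ plus the number of the switches $n+1,\dots,\ell$ that are made by the opponents. The *current component* in stage $\ell$ is $Y^{\gamma_\ell}[\vartheta^{+q_\ell}]$, and stage $n$ is regarded as starting at $\nu$. Ties between modes are broken by a fixed order on $\Gamma$.

- The opponents *punish* if each stage ends no later than the first contact of the current component with its upper barrier, and each of their switches occurs at that time and leads to the minimiser.
- Player $k$ *defends* if each stage ends no later than the first contact with the lower barrier, and each of his switches occurs at that time and leads to the maximiser.

Either side can enforce its rule by proposing the contact time and the corresponding mode. In a punishment, the opponents whose coordinate is not concerned propose $\infty$. Put
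$$X_n=G_{n,\nu}+Y^{\gamma_n}_\nu[\vartheta^{+q_n}],\qquad X_\ell=G_{\ell,\rho_\ell}+Y^{\gamma_\ell}_{\rho_\ell}[\vartheta^{+q_\ell}]\quad(\ell>n).$$
Each $X_\ell$ lies in $L^2$, and $X_\ell=\Pi$ on $\{\rho_\ell=\infty\}$. The next lemma may also be applied on any event in $\mathcal F_\nu$.

**Lemma 3.5.**

*(i) If the opponents punish, then $(X_\ell)$ is a supermartingale. If the play is also $k$-admissible, then $\mathbb E[\Pi\mid\mathcal F_\nu]\le X_n$. If $\vartheta$ is locally finite, the opponents make finitely many switches.*

*(ii) If player $k$ defends and $\vartheta_{q_\ell}\le\rho_\ell$ at every switch of the opponents, then $(X_\ell)$ is a submartingale.*

*(iii) Let $\vartheta=\boldsymbol 0$. If player $k$ defends and the opponents make finitely many switches, then the play is finite. If in addition $\boldsymbol Y\in\mathcal W^2_c$, the play is $k$-admissible and $\mathbb E[\Pi\mid\mathcal F_\nu]\ge X_n$.*

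*Proof.* (i) Within a stage, (3.2) applies. At a switch of the opponents, the change in the current component cancels the credit. At a switch of player $k$, the sum of the two is non-positive, by the lower barrier. This gives the supermartingale property.

For a $k$-admissible play, $X_\ell$ is bounded below by an integrable variable and equals $\Pi$ for large $\ell$. Fatou's lemma gives the inequality. Finally, an upper contact with counter $q$ requires $\vartheta_{q+1}\le T$.

(ii) The argument is symmetric. The condition on the switching times ensures that the upper barrier is active whenever the opponents switch.

(iii) Suppose that the play is infinite, so that $\rho_\ell\uparrow\rho\le T$. Then some loop of player $k$'s switches is traversed by consecutive switches infinitely often. At each of these switches, $g^{\gamma_{\ell-1},\gamma_\ell}+Y^{\gamma_\ell}-Y^{\gamma_{\ell-1}}=0$. Sum around the loop and pass to the limit. The loop has balance zero at time $\rho$, which contradicts $\kappa_\rho>0$.

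If $\boldsymbol Y\in\mathcal W^2_c$, the process $K^+$ of the current component is constant in each stage. In the last stage we also have $h\ge Y_T$, because there is no lower contact at $T$. At every switch, the credit plus the change of component is non-negative. Therefore
$$X_\ell\ge X_n+\int_\nu^{\rho_\ell}Z^{u_r}_r\,dB_r .$$
The integrand lies in $\mathcal H^2$, and both remaining assertions follow. ∎

We shall also use the following identity. For any play and any family $\boldsymbol\phi\in\mathcal W^2_c$,
$$\sum_{\ell=1}^n(\phi^{\gamma_\ell}-\phi^{\gamma_{\ell-1}})_{\rho_\ell}\mathbf 1_{\{\rho_\ell\le T\}}=\phi^{\gamma_n}_{\rho_n\wedge T}-\phi^{\gamma_0}_s-\sum_{\beta\in\Gamma}\int_s^{\rho_n}\mathbf 1_{\{u_r=\beta\}}\,d\phi^\beta_r .\tag{3.6}$$
The right-hand side is bounded in absolute value, uniformly in $n$, by a variable in $L^2$.

**Lemma 3.6.** *The family $\boldsymbol Y$ is the largest solution of player $k$'s system. It belongs to $\mathcal W^2_c$ if the transfers to player $k$ do.*

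*Proof.* Let $\boldsymbol Y'$ be any solution. Starting from $(s,\gamma_0)$, let player $k$ defend with respect to $\boldsymbol Y'$, and let the opponents punish with schedule $a$. The proofs of Lemma 3.5(ii) and (iii) apply to $\boldsymbol Y'$, so the play is finite. Subtracting the supermartingale from the submartingale cancels the terms $G$. What remains is a submartingale that is dominated in $L^2$ and eventually zero. Hence $\boldsymbol Y'_s\le\boldsymbol Y_s[a]$, and we let $a\to\infty$.

Now suppose that the transfers lie in $\mathcal W^2_c$, and fix $\gamma$. For each $\beta$ with the same $k$-th coordinate as $\gamma$, let $\phi^\beta_t$ be the least total transfer, at time $t$, along a path of opponents' switches from $\gamma$ to $\beta$. The minimum is attained on one of the finitely many paths without loops, so $\phi^\beta\in\mathcal W^2_c$. Moreover,
$$\phi^\gamma=0,\qquad g^{\beta,\beta'}\ge\phi^{\beta'}-\phi^\beta,\qquad Y^\gamma\le Y^\beta+\phi^\beta,$$
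where the second relation holds for every switch of the opponents.

Let $A_t$ be the sum of $\int_0^t\bar f_r\,dr$ and the total variations on $[0,t]$ of the finite variation parts of the $\phi^\beta$. Inequality (3.5) holds for $\boldsymbol Y[a]$, with the same proof. Combine it with (3.6) and with $\boldsymbol Y[a-\ell]\ge\boldsymbol Y$. This gives
$$Y^\gamma_t[a]\ge\mathbb E\big[Y^{\gamma'}_{t'}+\phi^{\gamma'}_{t'}-(A_{t'}-A_t)\mid\mathcal F_t\big]\ge\mathbb E\big[Y^\gamma_{t'}-(A_{t'}-A_t)\mid\mathcal F_t\big].$$
Letting $a\to\infty$ shows that $Y^\gamma-A$ is a supermartingale in $\mathcal S^2_c$. Both terms in the Doob–Meyer decomposition of such a process are square-integrable. Hence $Y^\gamma\in\mathcal W^2_c$. ∎

We now restore the index $k$. The next lemma turns a suitable play into an equilibrium.

**Lemma 3.7.** *Let $\pi$ be an admissible play, let $\vartheta$ be a locally finite schedule, and let $\zeta\ge0$ be integrable. Suppose there are $\mathcal F_{\rho_n}$-measurable counters $q^k_n$ such that, for all $k$, all $n$ and all times $\nu$ of stage $n$,*
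$$G^k_{n,\nu}+Y^{k,\gamma_n}_\nu[\vartheta^{+q^k_n}]\le\mathbb E[\Pi^k+\zeta\mid\mathcal F_\nu].\tag{3.7}$$
*Then $\pi$ is the outcome of an $\mathbb E[\zeta]$-equilibrium.*

*Proof.* Call a history *conforming* if it equals $(\rho_\ell,1,\gamma_\ell)_{1\le\ell\le n}$. After such a history, all players propose $\infty$ on $\{\rho_{n+1}=\infty\}$. Otherwise let $\mu$ be the player who makes switch $n+1$ in $\pi$. He proposes that switch, in round 1. The others propose, in round 2, what is required to punish $\mu$ from time $\rho_{n+1}$, mode $\gamma_n$ and counter $q^\mu_n$. All proposed times are at least $\rho_{n+1}$, and $\mu$ is $\mathcal F_{\rho_{n+1}}$-measurable, so these proposals are non-anticipative.

Suppose that the first non-conforming switch has index $n+1$. Its author is declared the *culprit* if $\rho_{n+1}=\infty$ or if its key is at most $(\rho_{n+1},1,\mu)$. Otherwise $\mu$ is the culprit. From then on the culprit proposes $\infty$ and the others punish him. The counter starts from his value $q_n$ and counts his opponents' switches from index $n+1$ onwards. This defines a profile $S$ with outcome $\pi$.

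Let player $k$ alone deviate, and let $\pi'$ be the resulting play. Let $D_n$ be the event that the history first departs from that of $\pi$ at index $n+1$, either through a different switch or through a missing one. Put $\nu_n=\rho_{n+1}\wedge\rho'_{n+1}$, so that $D_n\in\mathcal F_{\nu_n}$. On $D_n$ there are two cases.

- Player $k$ makes a non-conforming switch at $\nu_n$, and either $\rho_{n+1}=\infty$ or its key is at most $(\rho_{n+1},1,\mu)$.
- We have $k=\mu$, and he lets round 1 of the date $\nu_n=\rho_{n+1}$ pass.

In both cases only $k$ can be declared the culprit, and the opponents punish him from the time $\nu_n$ of stage $n$, with counter $q^k_n$. By Lemma 3.5(i), $S^{-k}$ is finite. If $\pi'$ is $k$-admissible, the same lemma and (3.7) give
$$\mathbb E[\Pi^k(\pi')\mid\mathcal F_{\nu_n}]\le\mathbb E[\Pi^k(\pi)+\zeta\mid\mathcal F_{\nu_n}]\quad\text{on }D_n.$$
The two plays coincide outside $\bigcup_nD_n$. Summing over $n$ gives $J^k(\tilde S^k,S^{-k})\le J^k(S)+\mathbb E[\zeta\mid\mathcal F_s]$. ∎

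It remains to find a play and a schedule that satisfy (3.7) with $\zeta=0$.

**Lemma 3.8.** *For every initial state there exist a locally finite schedule $\vartheta$ and a finite play $\pi^*$ with the following property. Let $q^k_n$ be the number of the first $n$ switches that are not made by $k$. Then every player $k$ defends with respect to $\vartheta$ and these counters, and $\vartheta_n\le\rho_n$ for all $n\geq1$. Under (M), $\pi^*$ is admissible and satisfies (3.7) with $\zeta=0$.*

*Proof. Step 1: the schedule.* Put $\theta_0=s$ and $\epsilon_j=\kappa_{\theta_j}/(5m)$. Let $\theta_{j+1}$ be the first time after $\theta_j$ at which one of the finitely many processes $Y^{k,\gamma}$, $g^{k,\gamma,\gamma'}$ is at distance $\epsilon_j$ from its value at $\theta_j$. The paths are uniformly continuous and $\min_t\kappa_t>0$, so $\theta_j=\infty$ for large $j$.

For $t\in[\theta_j,\theta_{j+1})$ set $j(t)=j$ and $\eta_t=\epsilon_j\wedge2^{-j}$. Define
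$$a(t)=\min\{a\ge0:\ Y^{k,\gamma}_t[a]-Y^{k,\gamma}_t\le\eta_t\ \text{ for all }k,\gamma\}.$$
The convergence in Proposition 3.4(c) is monotone, and is therefore a.s. uniform in $t$. So the progressive process $a(\cdot)$ has bounded paths. By the début theorem,
$$\vartheta_q=\inf\{t\in[s,T]:\ m(j(t)+1)+a(t)\ge q\}$$
defines a locally finite schedule.

By Proposition 3.4(b), $\boldsymbol Y^k\le\boldsymbol Y^k[\vartheta^{+q}]\le\boldsymbol Y^k[a]$ on $[\vartheta_{q+a},T]$. When $a=0$ this holds at all times. Consequently, a.s. for all $t\in[s,T]$,
$$0\le Y^{k,\gamma}_t[\vartheta^{+q}]-Y^{k,\gamma}_t\le\eta_t\qquad\text{whenever }q\le m(j(t)+1).\tag{3.8}$$

*Step 2: the play.* Given the first $n$ switches, let $\rho_{n+1}$ be the first time from $\rho_n$ on at which $Y^{k,\gamma_n}[\vartheta^{+q^k_n}]$ meets its lower barrier for some $k$. The smallest such $k$ switches to his maximiser. By construction every player defends.

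Consider an index $n\geq1$ with $\rho_n\le T$ and $n\le m(j(\rho_n)+1)$. We claim that, for every $k$,
$$\big(g^{k,\gamma_{n-1},\gamma_n}+Y^{k,\gamma_n}-Y^{k,\gamma_{n-1}}\big)_{\rho_n}\ge-\eta_{\rho_n}.\tag{3.9}$$
If $k$ does not make the switch, the left-hand side is non-negative, by the upper barrier of $\boldsymbol Y^k$. If he does, the same expression with $\boldsymbol Y^k[\vartheta^{+q^k_{n-1}}]$ in place of $\boldsymbol Y^k$ is zero. The claim then follows from (3.8), since $q^k_{n-1}\le n$.

*Step 3: each interval $[\theta_j,\theta_{j+1})$ contains fewer than $m$ switches.* Suppose not, and take the first $j$ for which this fails. The first $m$ switches in that interval have indices at most $m(j+1)$, so they satisfy (3.9). They visit $m+1$ modes, so some consecutive ones form a loop.

Replacing $\rho_n$ by $\theta_j$ in (3.9) changes the left-hand side by at most $3\epsilon_j$. Sum around the loop, so that the terms in $\boldsymbol Y^k$ cancel. At time $\theta_j$ the balance of every player is then at least $-4m\epsilon_j>-\kappa_{\theta_j}$. This contradicts the definition of $\kappa$.

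It follows that $\pi^*$ is finite and that every switch satisfies $n\le m(j(\rho_n)+1)$. In particular $\vartheta_n\le\rho_n$, and (3.9) holds at every switch. The sum of $\eta_{\rho_n}$ over all switches is at most $m\sum_{j\ge0}2^{-j}=2m$.

*Step 4: integrability.* Assume (M). Sum (3.9) and apply (3.6) with $\boldsymbol\phi=\boldsymbol Y^k$. This shows that $\inf_nC^k_n$ is bounded below by a variable in $L^2$, for every $k$. Assumption 1 gives $C^k_n\le-\sum_{k'\ne k}C^{k'}_n$, so $\pi^*$ is admissible.

At each switch of $k$'s opponents we have $\vartheta_{q^k_\ell}\le\vartheta_\ell\le\rho_\ell$. Lemma 3.5(ii) therefore applies from any time of any stage. The submartingale is dominated in $L^2$ and converges to $\Pi^k$. This is (3.7) with $\zeta=0$. ∎

*Proof of Theorem 3.1.* The assertions about $\boldsymbol Y^k$ follow from Proposition 3.4(c) and Lemma 3.6.

*Proof of (i).* By Lemma 3.5(iii), defending with respect to $\boldsymbol Y^k$ earns at least $Y^{k,\gamma_0}_s$ against every finite profile. By Lemma 3.5(i), punishing with schedule $a$ is a finite profile that concedes at most $Y_s^{k,\gamma_0}[a]$. Let $a\to\infty$.

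*Proof of (ii).* Combine Lemmas 3.8 and 3.7.

*Proof of (iii).* Suppose that (3.3) holds. Then (3.7) holds with schedule $a$, zero counters and
$$\zeta=\max_{k,\gamma}\sup_t\big(Y^{k,\gamma}_t[a]-Y^{k,\gamma}_t\big).$$
Since $\mathbb E[\zeta]\to0$ as $a\to\infty$, Lemma 3.7 provides the required $\varepsilon$-equilibria.

Conversely, let the play be the outcome of an $\varepsilon$-equilibrium $S$. Fix $k$, $n$ and $\nu$, and let $D\in\mathcal F_\nu$ be the event on which (3.3) fails. Let player $k$ follow $S^k$, except that on $D$ he defends with respect to $\boldsymbol Y^k$ from the time $\nu$ of stage $n$. This is non-anticipative, because all proposals of $S$ at that stage have times at least $\rho_{n+1}\ge\nu$.

Since $S^{-k}$ is finite, Lemma 3.5(iii) applies on $D$, and the play is unchanged outside $D$. Hence
$$\mathbb E\Big[\big(G^k_{n,\nu}+Y^{k,\gamma_n}_\nu-\mathbb E[\Pi^k\mid\mathcal F_\nu]\big)^+\Big]\le\varepsilon .$$
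As $\varepsilon$ is arbitrary, (3.3) holds. ∎

**Remark 3.9.** Suppose that the terminal rewards are *consistent*, meaning that
$$L_T^{k,\gamma}(\boldsymbol h^k)\le h^{k,\gamma}\le U_T^{k,\gamma}(\boldsymbol h^k)\quad\text{for all }k,\gamma.$$
The induction in Proposition 3.4 then gives $\boldsymbol Y^k_T[\vartheta]=\boldsymbol h^k$ for every schedule. Contact times equal to $T$ may be replaced by $\infty$ throughout. Theorem 3.1 therefore also holds when switching at $T$ is forbidden, as it is in [9].

### 3.2 The zero-sum framework

Let $N=2$. Let player 1 have rewards $f^{i,j}$ and $h^{i,j}$, and let player 2 have their negatives. Suppose that the costs $\hat g$ of player 1 and $\check g$ of player 2 are transferred in full. A *square-integrable solution* of (1.1) is one with $\boldsymbol Y\in\mathcal W^2_c$. This is the class used in [9].

**Corollary 3.10.** *Under Assumption 1, player 1's system has the unique solution $\boldsymbol Y^1=-\boldsymbol Y^2$. Condition (M) holds if the costs of at least one player belong to $\mathcal W^2_c$. If the terminal rewards are consistent, (M) holds if and only if (1.1) has a square-integrable solution, and that solution is then $\boldsymbol Y^1$. Under (M), the game has a saddle point in strategies, in the sense of Definition 3, with payoff $Y^{1,\gamma_0}_s$ to player 1.*

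*Proof.* A family $\boldsymbol X$ solves player 1's system if and only if $-\boldsymbol X$ solves player 2's. Every solution therefore satisfies $-\boldsymbol Y^2\le\boldsymbol X\le\boldsymbol Y^1$.

Along the play of Lemma 3.8, add the two submartingales given by Lemma 3.5(ii). The terms $G$ cancel, and what remains is dominated in $L^2$ and eventually zero. Since $\boldsymbol Y^k\le\boldsymbol Y^k[\vartheta]$, we obtain $\boldsymbol Y^1_s+\boldsymbol Y^2_s\le0$. This proves uniqueness.

The next two assertions follow from Lemma 3.6, Remark 3.9 and the discussion after Definition 4. Finally, for a Nash equilibrium, (3.3) gives $J^1\ge Y^{1,\gamma_0}_s$ and $-J^1=J^2\ge-Y^{1,\gamma_0}_s$. ∎

The corollary is the counterpart, under the rules of Section 2, of the statement about optimal strategies in [9]. We now turn to the statement about the value.

In [9], a *control* is an adapted sequence of switches of one player. The switches are a.s. finite in number, occur at distinct times before $T$, and have square-integrable total cost. Writing $J(\alpha,\beta)$ for player 1's conditional expected reward, the lower and upper values are
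$$\check V^{i,j}_s=\operatorname*{ess\,sup}_\alpha\operatorname*{ess\,inf}_\beta J(\alpha,\beta),\qquad\hat V^{i,j}_s=\operatorname*{ess\,inf}_\beta\operatorname*{ess\,sup}_\alpha J(\alpha,\beta).$$

Call a cost structure *regular* for given rewards if it meets all the hypotheses of [9, Theorem 3.1]. These are Assumption 1, consistency of the terminal rewards, the strict triangle inequality for each player's costs, and the existence of a square-integrable solution of (1.1).

**Theorem 3.11.** *Let $f^{i,j}\in\mathcal H^2$ and $h^{i,j}\in L^2(\mathcal F_T)$. The equality $\check V^{i,j}_s=\hat V^{i,j}_s$ holds at every initial state and for every regular cost structure if and only if the rewards are separated, up to null sets.*

*Proof.* For separated rewards, $J(\alpha,\beta)$ is the sum of a function of $\alpha$ and a function of $\beta$, so the two values agree. This is the case treated in [6].

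Suppose now that the rewards are not separated. Put
$$F^{a,b}_t=\mathbb E\Big[\int_t^Tf^{a,b}_rdr+h^{a,b}\,\Big|\,\mathcal F_t\Big].$$
Then $F^{a,b}\in\mathcal W^2_c$ and $|F^{a,b}|\le\Lambda$. By (3.6), the play generated by any pair of controls satisfies
$$J=F^{\gamma_0}_s+\mathbb E\Big[\sum_n\big(F^{\gamma_n}-F^{\gamma_{n-1}}+g^{1,\gamma_{n-1},\gamma_n}\big)_{\rho_n}\,\Big|\,\mathcal F_s\Big],\tag{3.10}$$
where the sum is over the switches that occur.

*Step 1: a pair of modes for each player.* For $i\ne i'$ and $j\ne j'$ define
$$D=F^{i,j}-F^{i',j}-F^{i,j'}+F^{i',j'},$$
$$x=\tfrac12(F^{i',j}+F^{i',j'}-F^{i,j}-F^{i,j'}),\qquad y=\tfrac12(F^{i,j}+F^{i',j}-F^{i,j'}-F^{i',j'}).$$
If every such $D$ vanished identically, then so would the corresponding mixed differences of $h$ and $f$, and the rewards would be separated. So $\mathbb P(D_s\ne0)>0$ for some choice of modes and some $s<T$.

Exchanging $i$ and $i'$ changes the sign of $x$ but not that of $y$. Exchanging $j$ and $j'$ does the reverse. We may therefore assume that the event
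$$E=\{D_s\ne0,\ x_s\ge0,\ y_s\ge0\}$$
has positive probability. With $v=F^{i,j}_s-D_s/4$, direct calculation gives, at time $s$,
$$F^{i,j}=F^{i',j'}-x+y=v+\frac D4,\qquad F^{i',j}-x=F^{i,j'}+y=v-\frac D4 .\tag{3.11}$$

*Step 2: the costs.* Let $\lambda=4\Lambda+4$. Take $\delta\in(0,1)$ with $s+2\delta<T$, and put $\chi_t=1\wedge((t-s)^+/\delta)$. Define
$$\hat g^{i,i'}_t=(1-\chi_t)(x_t^++\delta)+\chi_t\lambda_t,\qquad\check g^{j,j'}_t=(1-\chi_{t-\delta})(y^+_t+\delta)+\chi_{t-\delta}\,m\lambda_t .$$
Every other switch costs $\lambda$ for player 1 and $m\lambda$ for player 2.

All costs are positive, and the two special costs do not exceed the ordinary ones. Any two successive switches of one player include an ordinary one, so the strict triangle inequalities hold. A loop in which player 2 moves includes a switch costing him $m\lambda$ and fewer than $m$ switches of player 1, so its balance for player 1 is positive. Every other loop has a negative balance for player 1.

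Consistency holds because all costs at time $T$ exceed $2\bar h$. The costs belong to $\mathcal W^2_c$, so Corollary 3.10 provides a square-integrable solution of (1.1). The cost structure is therefore regular.

*Step 3: the upper value.* Start from $(s,i,j)$ and fix $\beta$. Consider the two controls of player 1 that stay in $i$ throughout, or switch to $i'$ at time $s$ and stay there. We average (3.10) over these two controls.

Put $\Phi^b=\frac12(F^{i,b}+F^{i',b})$. A switch of player 2 from $b$ to $b'$ contributes $\Phi^{b'}-\Phi^b+\check g^{b,b'}$ to the average. This is non-negative: for the special switch $\Phi^{j'}-\Phi^j=-y$, and every other switch costs more than $2\Lambda$. Hence, on $E$,
$$\hat V^{i,j}_s\ge\Phi^j_s-\tfrac12(x_s+\delta)=v-\tfrac\delta2 .$$

*Step 4: the lower value.* Fix $\alpha$ and put $t_1=s+\delta$. Let $a$ be player 1's mode after all his switches up to and including time $t_1$. Let player 2 switch to $j'$ at $t_1$ if
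$$F^{a,j'}_{t_1}+y^+_{t_1}+\delta<F^{a,j}_{t_1},$$
and let him make no other switch.

After $t_1$, each switch of player 1 costs $\lambda\ge2\Lambda$, so its term in (3.10) is non-positive. Up to $t_1$ he has paid at least $c^a$, where $c^i=0$, $c^{i'}=\min_{[s,t_1]}x^+$, and $c^a=\min_{[s,t_1]}\lambda$ for every other mode $a$. Thus $\check V^{i,j}_s\le\mathbb E[R_\delta\mid\mathcal F_s]$, where
$$R_\delta=\int_s^{t_1}\bar f_r\,dr+\max_{a\in\Gamma^1}\Big\{\min\big(F^{a,j}_{t_1},\,F^{a,j'}_{t_1}+y^+_{t_1}+\delta\big)-c^a\Big\}$$
does not depend on $\alpha$.

Let $\delta\downarrow0$. On $E$, by (3.11), the terms with $a=i$ and $a=i'$ both tend to $v-|D_s|/4$, which is at least $-\Lambda_s$. The other terms have limits at most $\Lambda_s-\lambda_s<-\Lambda_s$. Dominated convergence and Step 3 now give
$$\liminf_{\delta\downarrow0}\mathbb E\big[\mathbf 1_E(\hat V^{i,j}_s-\check V^{i,j}_s)\big]\ge\tfrac14\,\mathbb E\big[\mathbf 1_E|D_s|\big]>0 .$$
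For small $\delta$ the game therefore has no value at $(s,i,j)$. ∎

**Remark 3.12.** The failure already occurs with constant data. Take two modes for each player, $f^{i,j}=\mathbf 1_{\{i=j\}}$, $h=0$, and constant costs $0<\hat g<\check g<T$. Start from $(1,1)$ at time $0$. By copying $\beta$, player 1 earns at least $T$. Against a given $\alpha$, player 2 can stay in mode 1 or move at once to mode 2, and these two replies concede at most $(T+\check g)/2$ on average. Hence
$$\check V^{1,1}_0\le\tfrac12(T+\check g)<T\le\hat V^{1,1}_0 .$$

The estimates in [9, Lemma 3.5] yield $\check V\le Y\le\hat V$, whereas the proof of [9, Theorem 3.1] uses them in the opposite direction. The solution of (1.1) is the value of the game in strategies. For non-separated rewards it need not be a value in controls.
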